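# Bishop–Phelps coradiant sets and the complexity of ε-efficiency on Lipschitz graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many function evaluations are needed to find an ε-efficient point with respect to a Bishop–Phelps coradiant set. The number $p$ of objectives is fixed, the outcome set is the graph of a Lipschitz function, and the algorithms are deterministic. It is proved that $(\log(1/\varepsilon))^{p/2+o(1)}$ evaluations suffice, without convexity or smoothness. They are also necessary whenever the Lipschitz constant exceeds the largest slope of the associated cone. Under the same condition, solving the conic scalarization to the accuracy that guarantees ε-efficiency takes at least a constant times $\varepsilon^{-(p-1)}$ evaluations.

**Keywords** Multiobjective optimization · ε-Efficiency · Bishop–Phelps coradiant set · Ekeland point · Query complexity

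## 1 Introduction

Nonconvex multiobjective problems are usually solved only up to a tolerance. The study of approximate solutions goes back to Kutateladze [16]. Gutiérrez et al. [10] brought many of the existing definitions under one notion, ε-efficiency with respect to a coradiant set.

The usual route to such solutions is scalarization. Building on the conic scalarization of Kasimbeyli [13], Sayadi-bander et al. [19] introduced the Bishop–Phelps coradiant sets $\{y:\langle\ell,y\rangle-\|y\|\ge\beta\}$. They obtained ε-efficient elements by globally minimizing a functional $\langle\ell,y\rangle+\alpha\|y\|$. García-Castaño and Melguizo-Padial [8,9] extended the separation and scalarization theory of coradiant sets to normed spaces. These results describe ε-efficient elements, but they leave open how much work it takes to find one, and whether this is less than the work of solving the scalar problem.

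This paper answers both questions for deterministic algorithms, when $p$ is fixed and the outcome set is the graph of a Lipschitz function that can be evaluated pointwise. Put $m=\log(1/\varepsilon)$. For $p\ge3$, the least worst-case number $N(\varepsilon)$ of evaluations satisfies
$$c_1\,\frac{m^{p/2}}{(\log m)^{(3p-4)/2}}\le N(\varepsilon)\le c_2\,m^{p/2},$$
and for $p=2$ it lies between $c_1m$ and $c_2m\log^2m$. The norm is arbitrary. The lower bounds assume that the Lipschitz constant exceeds the largest slope of the associated cone. For the Euclidean norm and graphs taken along the axis of the cone, the problem is trivial otherwise. Under the same assumption the scalar problem costs at least $c_3\varepsilon^{-(p-1)}$ evaluations. The bounds are derived from corresponding bounds for an approximate form of Ekeland's principle [6].

The closest earlier work concerns stationary points. Vavasis [20], Bubeck and Mikulincer [3], and Hollender and Zampetakis [12] studied smooth functions in fixed dimension. Their bounds are powers of the gradient tolerance, and they match in the plane. For Lipschitz functions, Kornowski and Shamir [14] proved that getting near an approximately stationary point has a cost exponential in the dimension. Ding and Yuan [5] obtained an exponential deterministic bound for Goldstein stationarity. A logarithmic lower bound in the distance parameter, on the line, is given in [15]. Here the dimension and the slope are fixed, an additive tolerance tends to zero, and the required inequality is global. To our knowledge, neither a polylogarithmic upper bound in every fixed dimension nor a superlogarithmic lower bound was known for this problem.

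Several ideas are borrowed. Shrinking a trap while its slope parameter slowly grows comes from [3,12]. The lower bound uses a resisting oracle [17] and the potential method of Erdős and Selfridge [7]. It also uses a multiscale unpredictable path of the kind studied in [1,11]; such paths were applied to optimization lower bounds in [3]. Raising a slope through many small changes of direction is reminiscent of Buczolich [4].

Section 2 fixes the model and relates ε-efficient elements to Ekeland points. The algorithm is given in Sect. 3 and the lower bound in Sect. 4. Section 5 applies them to ε-efficiency and compares the outcome with scalarization. Section 6 concludes.

## 2 Preliminaries

Let $p\ge2$ and $n=p-1$. We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^p$, $|\cdot|$ for the Euclidean norm, and $t_+=\max\{t,0\}$.

**Definition 1** [10,19] A set $C\subseteq\mathbb R^p\setminus\{0\}$ is *coradiant* if $tC\subseteq C$ for all $t>1$. Put $C(\varepsilon)=\varepsilon C$. An element $\bar y\in A$ is *ε-efficient* in $A$ w.r.t. $C$ if $(\bar y-C(\varepsilon))\cap A=\emptyset$. For $\beta>0$, the set
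$$C(\ell,\beta)=\{y\in\mathbb R^p:\langle\ell,y\rangle-\|y\|\ge\beta\}$$
is a *Bishop–Phelps (BP) coradiant set*.

Fix a nonempty BP coradiant set $C=C(\ell,\beta)$, and let $K=C(\ell,0)$ be the associated cone [2]. The triangle inequality gives $C(\varepsilon)+K\subseteq C(\varepsilon)$. Since $C\neq\emptyset$, we may fix $q$ with
$$\langle\ell,q\rangle=1,\qquad \kappa:=1-\|q\|>0 .$$
Identify the hyperplane $\ell^\perp$ with Euclidean $\mathbb R^n$. As $q\in\operatorname{int}K$, we have
$$K=\{h+\tau q: h\in\mathbb R^n,\ \tau\ge\mu(h)\}$$
for a finite sublinear function $\mu$, and $\mu(h)>0$ for $h\ne0$. Let $\mu_-$ and $\mu_+$ be the minimum and maximum of $\mu$ on the unit sphere. They are the smallest and largest slopes of the cone.

Let $S$ be the closed unit ball of $\mathbb R^n$. We consider the problem
$$\min\{f(x):x\in S\},\qquad f(x)=x+g(x)q, \tag{1}$$
where $g:S\to\mathbb R$ is an unknown $L$-Lipschitz function. Some such restriction on $f$ is needed, because a general Lipschitz map may be constant outside a small hidden ball. Arbitrary compact outcome sets lead to Lipschitz graphs in a standard way; see Corollary 1.

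**Definition 2** An *algorithm with $Q$ evaluations* chooses points $z_1,\dots,z_Q$ and then an output point. Each choice is a function of the values of $g$ at the earlier points. We denote by $N(\varepsilon)$ the least $Q$ for which some algorithm returns, for every $L$-Lipschitz $g$, a point $\bar x$ such that $f(\bar x)$ is ε-efficient in $f(S)$ w.r.t. $C$.

Thus algorithms are deterministic, and only evaluations are counted.

**Definition 3** Let $\delta,\eta>0$. A point $x$ is a *$(\delta,\eta)$-Ekeland point* of $g$ if
$$g(z)>g(x)-\delta|z-x|-\eta\qquad\text{for all $z$ in the domain of $g$.}$$

The next lemma connects the two notions.

**Lemma 1** *For $h\in\mathbb R^n$ and $\tau\in\mathbb R$,*
$$\tau\ge\mu_+|h|+\varepsilon\beta/\kappa\ \Longrightarrow\ h+\tau q\in C(\varepsilon)\ \Longrightarrow\ \tau\ge\mu_-|h|+\varepsilon\beta/2. \tag{2}$$
*Hence $f(x)$ is ε-efficient whenever $x$ is a $(\mu_-,\varepsilon\beta/2)$-Ekeland point of $g$. Conversely, if $f(x)$ is ε-efficient, then $x$ is a $(\mu_+,\varepsilon\beta/\kappa)$-Ekeland point.*

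*Proof* Put $y=h+\tau q$. The first inequality in (2) gives $y-(\varepsilon\beta/\kappa)q\in K$. Since $(\varepsilon\beta/\kappa)q\in C(\varepsilon)$, it follows that $y\in C(\varepsilon)$. If $y\in C(\varepsilon)$, then $y-(\varepsilon\beta/2)q\in K$ because $1+\|q\|<2$. This gives the last inequality. For the remaining assertions, apply (2) to $f(x)-f(z)$. □

**Example 1** Let $\|\cdot\|$ be Euclidean, $|\ell|>1$ and $q=\ell/|\ell|^2$. Then $\mu_-=\mu_+=(1-|\ell|^{-2})^{-1/2}$. If $L\le\mu_+$, Lemma 1 shows that every element of $f(S)$ is ε-efficient, so $N(\varepsilon)=0$. Theorem 3 will cover every larger $L$.

In Sects. 3 and 4 a number $\delta\in(0,1)$ is fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $n$ and $\delta$.

## 3 Traps

In this section $g:\mathbb R^n\to\mathbb R$ is 1-Lipschitz. The algorithm maintains a lower bound for $g$ that is constant on a ball and decreases with slope $\delta$ outside it.

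**Definition 4** A triple $(x,r,s)$ with $r,s>0$ is a *trap* if
$$g(w)\ge g(x)-sr-\delta(|w-x|-r)_+\qquad\text{for all }w\in\mathbb R^n. \tag{3}$$

A smaller trap will be certified by sampling $g$ on a nonuniform net. The following lemma shows that the net has to be fine only near a thin spherical cap.

**Lemma 2** *Let $0<\gamma\le\delta/16\le s\le\delta/8$, $\gamma\le\omega\le1$, $|y-x|\le\rho$ and $0<\gamma^2r\le\rho$. Put*
$$\psi(w)=\max\{|w-x|,2\rho\},\qquad D(w)=\omega\rho+3s\rho+\delta(|w-y|-2\rho)_+-s\psi(w).$$
*Then the ball $B=\{w:|w-x|\le r/2\}$ contains a set $Z$ of $O(\omega^{-(n-1)/2}+\log(1/\gamma))$ points such that every $w\in B$ is within distance $D(w)/2$ of $Z$.*

*Proof* Rescale so that $\rho=1$. Write $v=w-y$ and $y-x=\sigma e$, where $|e|=1$ and $0\le\sigma\le1$. Put $\chi(v)=1+|v|-|v+e|\in[0,2]$. By convexity of the norm,
$$1+|v|-|v+\sigma e|\ge\sigma\chi(v)+1-\sigma\ge\chi(v)/2 .$$
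If $|w-x|\le2$, then $D(w)\ge\omega+s$ and $|v|\le3$. If $|w-x|>2$, then, since $\delta\ge2s$,
$$\begin{aligned}D(w)&=\omega+s(1+|v|-|v+\sigma e|)+s(2-|v|)+\delta(|v|-2)_+\\&\ge\omega+s\chi(v)/2+s\big||v|-2\big|.\end{aligned} \tag{4}$$
On $B$ we have $\omega\le D\le5+\gamma^{-2}$. Hence $B$ is covered by $O(\log(1/\gamma))$ sets
$$B_t=\{w\in B:t\le D(w)<2t\},\qquad t=\omega,2\omega,4\omega,\dots$$
Let $Z_t$ be a maximal $t/2$-separated subset of $B_t$, and let $Z=\bigcup_tZ_t$. Then $Z$ has the required covering property.

If $2t>s$, then $|v|\le3+2t/s=O(t)$ on $B_t$, so $Z_t$ has $O(1)$ points. If $2t\le s$, then (4) applies on $B_t$. It gives $\big||v|-2\big|\le2t/s\le1$ and $\chi(v)\le4t/s$. Therefore
$$|v|-\langle v,e\rangle=\tfrac12\chi(v)\,(1+|v|+|v+e|)\le16t/s .$$
It follows that $\langle v,e\rangle=2+O(t)$ and $|v|^2-\langle v,e\rangle^2=O(t)$. Thus $B_t$ lies in a box with one side $O(t)$ and $n-1$ sides $O(\sqrt t)$, and $Z_t$ has $O(t^{-(n-1)/2})$ points. Summing over $t$ proves the lemma. □

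**Lemma 3** *Let $(x,r,s)$ be a trap and $0<\gamma\le\delta/16\le s\le\delta/8$. With $O(\gamma^{-(n-1)/2}+\log^2(1/\gamma))$ evaluations one can find a trap $(x',r',s+5\gamma)$ with $r'\le15r/16$.*

*Proof* We maintain a pair $(y,\rho)$ satisfying
$$\gamma^2r\le\rho\le r/2,\qquad|y-x|\le\rho,\qquad g(y)+s\rho\le g(x)+3\gamma\sqrt{r\rho}. \tag{5}$$
The initial pair is $(x,\gamma^2r)$.

Suppose first that $\rho\ge r/16$. We have $3\gamma\sqrt{r\rho}\le5\gamma(r-\rho)$ and $|w-x|-r\le|w-y|-(r-\rho)$. So (3) and (5) show that $(y,r-\rho,s+5\gamma)$ is a trap, and we stop.

Suppose now that $\rho<r/16$. Put $\omega=\gamma\sqrt{r/\rho}\in[\gamma,1]$, and evaluate $g$ at $y$ and on the set $Z$ of Lemma 2. If some $z\in Z$ satisfies
$$g(z)+s\psi(z)\le g(y)+s\rho+\omega\rho, \tag{6}$$
replace $(y,\rho)$ by $(z,\psi(z))$ and start a new round. Condition (5) persists, because
$$3\gamma\sqrt{r\rho}+\omega\rho=4\gamma\sqrt{r\rho}\le3\gamma\sqrt{r\psi(z)} .$$

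If no $z\in Z$ satisfies (6), we claim that $(y,2\rho,s)$ is a trap. Let $|w-x|\le r/2$. The function $g+s\psi$ is 2-Lipschitz, so
$$g(w)+s\psi(w)>g(y)+s\rho+\omega\rho-D(w).$$
By the definition of $D$, this says that $g(w)>g(y)-2s\rho-\delta(|w-y|-2\rho)_+$.

Let $|w-x|>r/2$. Then
$$(|w-x|-r)_+\le|w-x|-r/2\le(|w-y|-2\rho)_+-5r/16 .$$
Also $g(y)\le g(x)+\gamma r$ by (5). Hence (3) yields
$$g(w)\ge g(y)+(5\delta/16-s-\gamma)r-\delta(|w-y|-2\rho)_+ .$$
Since $s+\gamma\le3\delta/16$, the claim follows. A trap remains a trap when $s$ is increased, so we stop with $(y,2\rho,s+5\gamma)$.

Each new round at least doubles $\rho$, so there are $O(\log(1/\gamma))$ rounds. From one round to the next, $\omega$ decreases by a factor of at least $\sqrt2$, and it is never below $\gamma$. Adding the bounds of Lemma 2 gives the stated cost. □

**Theorem 1** *Let $g:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $g(0)-\inf g\le1$, and let $m=\log(1/\eta)$. As $\eta\to0$, a $(\delta,\eta)$-Ekeland point of $g$ can be found with $O(m^{(n+1)/2}+m\log^2m)$ evaluations. The same holds for 1-Lipschitz functions on $S$.*

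*Proof* The triple $(0,16/\delta,\delta/16)$ is a trap. Let $M=O(m)$ be the least integer with $2(15/16)^M<\eta$. Apply Lemma 3 $M$ times with $\gamma=\delta/(80M)$. The parameter $s$ never exceeds $\delta/8$, and the last trap $(x,r,s)$ has $sr\le2(15/16)^M<\eta$. By (3), $x$ is a $(\delta,\eta)$-Ekeland point.

If $g$ is given on $S$, let $\pi$ be the metric projection onto $S$. The function $\frac12\big(g(\pi x)+|x-\pi x|\big)$ satisfies the hypotheses of the first part. If $x$ is a $(\delta/2,\eta/2)$-Ekeland point of it, then for all $z\in S$,
$$g(z)>g(\pi x)+|x-\pi x|-\delta|z-x|-\eta\ge g(\pi x)-\delta|z-\pi x|-\eta .$$
So we return $\pi x$. □

**Remark 1** Let $g$ be as in the first part of Theorem 1, and let $x$ be a $(\delta/2,\delta r/2)$-Ekeland point. Every minimizer of $g+\delta|\cdot-x|$ lies within distance $r$ of $x$, and $g$ has a Clarke subgradient of norm at most $\delta$ there. So, for fixed $n$ and $\delta$, the near-approximately-stationary points of [14] can be found at a cost polylogarithmic in $1/r$.

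## 4 Resisting functions

This section shows that the exponent in Theorem 1 is optimal. The hard function is the lower envelope of cones erected on finitely many sloping segments. These segments are produced by about $k^2$ successive refinements. Each refinement raises the slope by about $k^{-2}$, except on segments that stay hidden for about $(k/\log k)^{n-1}$ evaluations. A segment of small slope can therefore be seen only after about $k^2$ such waiting periods.

Until Theorem 2, assume that $d:=n-1\ge1$. Put
$$\delta'=\frac{1+\delta}2,\qquad R=\left\lceil\frac{2(\sqrt n+2)}{1-\delta'}\right\rceil .$$
Let $k$ be a sufficiently large integer, and put
$$J=\lceil d\log_2k\rceil,\quad M=\left\lfloor\frac{k}{16\sqrt d\,(J+1)}\right\rfloor,\quad\theta=\left(\frac{33R}{M}\right)^d,\quad U=\left\lfloor\frac1{16\theta}\right\rfloor .$$
Then $U=\Theta((k/\log k)^d)$, $8U\theta<1$ and $16U\le k^d\le2^J$.

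For each dyadic interval $I\subseteq[0,2^J]$ of length at least 1, choose $V_I$ uniformly from $\{1,\dots,M\}^d$, independently of the others. Define
$$\xi(\tau)=\sum_I\operatorname{length}(I\cap[0,\tau])\,V_I,\qquad\Gamma(\tau)=(k^2\tau,\xi(\tau))\in\mathbb R^n .$$
The map $\xi$ is $(k/16)$-Lipschitz. For an integer $t$, the set $\Gamma_t:=\Gamma([t,t+1])$ is a directed segment with endpoints in $\mathbb Z^n$. Let $\mathcal F_t$ be the finite σ-algebra generated by those $V_I$ for which the left endpoint of $I$ is less than $t$. It determines $\Gamma$ on $[0,t]$.

**Lemma 4** *For every $z\in\mathbb R^n$ and every integer $0\le t<8U$,*
$$\mathbb P\big(\operatorname{dist}(z,\Gamma_{t+j})\le Rj\text{ for some integer }1\le j<8U-t\ \big|\ \mathcal F_t\big)\le\theta .$$

*Proof* Write $z=(k^2\tau^*,\zeta)$ and $a=\tau^*-t$. Suppose that $|z-\Gamma(\tau)|\le Rj$ with $\tau\in[t+j,t+j+1]$. Then $|\tau-\tau^*|\le Rj/k^2\le j/2$. Hence $a\ge j/2$, $\tau^*\le16U$, and
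$$|\xi(\tau^*)-\zeta|\le2Rj\le4Ra. \tag{7}$$
It is therefore enough to bound the conditional probability that $|\xi(\tau^*)-\zeta|\le4Ra$, assuming $a\ge1/2$ and $\tau^*\le16U$.

There is a dyadic interval $I$ with left endpoint at least $t$ such that $I\cap[0,\tau^*]$ has length at least $a/4$. For $a\le4$, take $[t,t+1]$. For $a>4$, take a dyadic subinterval of $[t,\tau^*]$ with length in $(a/4,a/2]$. The variable $V_I$ is not among those generating $\mathcal F_t$. Once all the other variables are fixed, (7) confines $V_I$ to a ball of radius $16R$. Such a ball contains at most $(33R)^d$ lattice points. □

The random path is used only to prove the following deterministic statement. A *step* is a directed segment with endpoints in $\mathbb Z^n$ and displacement $(k^2,v)$, where $|v|\le k$. With $e_1$ the first coordinate vector, let
$$E=\{y\in\mathbb Z^n:|y-8Uk^2e_1|\le Uk\}.$$

**Lemma 5** *To every sequence $z_0,\dots,z_U\in\mathbb R^n$ one can assign sets of steps $F_0,\dots,F_U$, all lying in $\{y:|y|\le9Uk^2\}$, with the following properties.*

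a. *$F_u$ depends only on $z_0,\dots,z_u$, and $F_0$ contains a step starting at $0$.*

b. *For $u<U$, every step of $F_u$ ends in $E$ or at the start of a step of $F_{u+1}$.*

c. *For $u\ge1$, the translate of a step of $F_u$ by any $b\in\mathbb Z^n$ with $|b|\le R$ belongs to $F_{u-1}$.*

d. *For $i<u$, every step of $F_u$ is at distance greater than $R$ from $z_i$.*

*Proof* Let $0\le i\le u\le U$, $0\le t<8U$ and $b\in\mathbb Z^n$. Denote by $H_i(u,t,b)$ the event that
$$\operatorname{dist}(z_i,b+\Gamma_{t+j})\le R(u+j-i)$$
for some integer $j\ge0$ with $u+j>i$ and $t+j<8U$. Let $G$ be an atom of $\mathcal F_{t+1}$. Call $(t,b,G)$ *$u$-admissible* if
$$|b|\le R(U-u+t)\quad\text{and}\quad\Phi_u(t,b,G):=\sum_{i=0}^u\mathbb P\big(H_i(u,t,b)\mid G\big)\le(t+1)\theta .$$
The segment $b+\Gamma_t$ is constant on $G$. Let $F_u$ consist of these segments, over all $u$-admissible triples.

For an admissible triple, $|b|\le9RU\le Uk/2$. Also $|\xi|\le Uk/2$ on $[0,8U]$. So all steps lie in the stated ball, and those with $t=8U-1$ end in $E$.

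(a) The first assertion is clear. By Lemma 4, $\mathbb P(H_0(0,0,0))\le\theta$. Hence $(0,0,G)$ is 0-admissible for some atom $G$ of $\mathcal F_1$.

(b) Let $(t,b,G)$ be $u$-admissible with $t+1<8U$. For $i\le u$ we have $H_i(u+1,t+1,b)\subseteq H_i(u,t,b)$. By Lemma 4, the new event $H_{u+1}(u+1,t+1,b)$ has probability at most $\theta$ given $G$. So the average of $\Phi_{u+1}(t+1,b,G')$ over the atoms $G'\subseteq G$ of $\mathcal F_{t+2}$ is at most $(t+2)\theta$. The bound on $|b|$ is unchanged. Thus some $(t+1,b,G')$ is $(u+1)$-admissible, and its step continues the given one.

(c) Let $(t,b,G)$ be $u$-admissible, and let $b'\in\mathbb Z^n$ satisfy $|b'-b|\le R$. Then $|b'|\le R(U-(u-1)+t)$, and $H_i(u-1,t,b')\subseteq H_i(u,t,b)$ for $i\le u-1$. So $(t,b',G)$ is $(u-1)$-admissible.

(d) Otherwise $H_i(u,t,b)$ holds on all of $G$, with $j=0$. Then $\Phi_u(t,b,G)\ge1>8U\theta$, contrary to admissibility. □

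The steps are now given heights.

**Definition 5** An *arc* $e$ is a directed segment in $\mathbb R^n\times\mathbb R$ from a *tail* $(y,h)$ to a *head* $(y',h')$, with $y\ne y'$. Its *length* is $|e|=|y'-y|$ and its *slope* is $(h-h')/|e|$.

Distances in $\mathbb R^n\times\mathbb R$ are measured by $|y-y'|+|h-h'|$. For $z\in\mathbb R^n$ put $\nu_z(y,h)=h+|z-y|$. This function is 1-Lipschitz for that distance.

**Lemma 6** *Let $e$ be an arc with slope $s$, where $|s|<\delta'$, and let $z_0,\dots,z_U\in\mathbb R^n$. There is a finite family of arcs, called the children of $e$ and divided into layers $0,\dots,U$, with the following properties.*

a. *Layer $u$ depends only on $e$ and $z_0,\dots,z_u$.*

b. *Every child has length between $k^{-2n}|e|$ and $|e|/2$, and all its points are within distance $3|e|$ of the tail of $e$.*

c. *Every child has slope in $[s-k^{-2},s+3k^{-2}]$. A child outside layer $U$ has slope at least $s+\frac14k^{-2}$.*

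d. *Some child in layer $0$ has the same tail as $e$. A child in layer $u$ either ends at the tail of a child in a layer at most $u+1$, or lies in layer $0$ and has the same head as $e$.*

e. *If $e'$ is a child in layer $u$ and $i<u$, then some child $e''$ satisfies*
$$\nu_{z_i}(\operatorname{tail}e'')\le\nu_{z_i}(\operatorname{tail}e')-10|e'| .$$

*Proof* The assertions are invariant under isometries of $\mathbb R^n$, vertical translations and dilations of $\mathbb R^n\times\mathbb R$. Using such maps, chosen in terms of $e$ alone, assume that $e$ runs from $(0,0)$ to $(\Lambda e_1,-s\Lambda)$, where $\Lambda=9Uk^2$. Put
$$s_0=s-\tfrac29k^{-2},\qquad[y,u]:=(y,\,-s_0y_1-u).$$
The tail of $e$ is $[0,0]$ and its head is $[\Lambda e_1,2U]$. With the sets $F_u$ of Lemma 5, form three kinds of arcs:

- for $u<U$ and each step of $F_u$ from $y$ to $y'$, the arc from $[y,u]$ to $[y',u+1]$, placed in layer $u$;
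- for each step of $F_U$ from $y$ to $y'$, the arc from $[y,U]$ to $[y',U]$, placed in layer $U$;
- for each $y\in E$ and $1\le u\le U$, the *exit arc* from $[y,u]$ to the head of $e$, placed in layer $0$.

Cut each of these arcs into $20Uk^2$ equal pieces. The pieces are the children, and each keeps the layer of its arc. Assertion (a) follows from Lemma 5a.

(b) The uncut arcs have lengths in $[k^2,2Uk^2]$, so the children have lengths in $[1/(20U),1/10]$. Since $16U\le k^{n-1}$, we have $20U\Lambda\le k^{2n}$. This gives the bounds on the length. Every point $(y,h)$ of a child has $|y|\le\Lambda$ and $|h|\le2\Lambda$.

(c) Consider an uncut arc from $[y,u]$ to $[y+(a,v),u+\Delta]$. Its slope is
$$s'=(s_0+\Delta/a)\,(1+|v|^2/a^2)^{-1/2}.$$
In all three cases $|v|/a\le(1+o(1))/k$ as $k\to\infty$. The number $k^2\Delta/a$ equals $1$ for the first kind, equals $0$ for the second, and lies in $[1-o(1),2+o(1)]$ for the third. In particular $|s_0+\Delta/a|\le1$, so
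$$\left|k^2(s'-s)+\tfrac29-k^2\Delta/a\right|\le\frac{k^2|v|^2}{2a^2}\le\tfrac12+o(1).$$
Since $1-\frac29-\frac12>\frac14$, assertion (c) follows.

(d) The first statement follows from Lemma 5a. For the second, it suffices to consider the last piece of each uncut arc. Exit arcs end at the head of $e$. Arcs of the first kind are continued by Lemma 5b. For the second kind, note that $F_U\subseteq F_{U-1}$ by Lemma 5c. Hence a step of $F_U$ ends in $E$ or at the start of another step of $F_U$.

(e) Since $u\ge1$, the child $e'$ comes from a step of $F_u$. Let $(y,h)$ be its tail. By Lemma 5d, $|z_i-y|>R$. Round the coordinates of $R(z_i-y)/|z_i-y|$ towards zero to obtain $b\in\mathbb Z^n$. Then
$$|b|\le R,\qquad|z_i-y-b|\le|z_i-y|-R+\sqrt n .$$
By Lemma 5c, the step translated by $b$ belongs to $F_{u-1}$. The corresponding piece $e''$ has tail $(y+b,h'')$ with $h''\le h+|s_0|R+1$. As $|s_0|\le(1+\delta')/2$,
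$$\nu_{z_i}(y,h)-\nu_{z_i}(y+b,h'')\ge(1-|s_0|)R-\sqrt n-1\ge1\ge10|e'| .$$
This proves (e). □

**Theorem 2** *Let $0<\delta<1$ and $m=\log(1/\eta)$. Suppose that an algorithm with $Q$ evaluations returns a $(\delta,\eta)$-Ekeland point of every 1-Lipschitz function on $S$. Then, as $\eta\to0$,*
$$Q=\Omega\!\left(\frac{m^{(n+1)/2}}{(\log m)^{(3n-1)/2}}\right)\ \text{ if }n\ge2,\qquad Q=\Omega(m)\ \text{ if }n=1 .$$

*Proof* Let $n\ge2$. We first associate a function $g$ with an arbitrary sequence $z_1,z_2,\dots$ in $S$.

Start with two *roots*: the arc from $(0,0)$ to $(e_1/10,0)$ and its reverse. They have generation $0$ and are *born* at time $1$. An arc is a *leaf* if its generation is $8k^2$ or its slope has absolute value at least $\delta'$. If an arc born at time $j$ is not a leaf, give it the children provided by Lemma 6 for the points $z_j,\dots,z_{j+U}$. They belong to the next generation, and those in layer $u$ are born at time $j+u$. Arcs are regarded as vertices of the resulting finite forest, even if some coincide as segments. By Lemma 6a, the arcs born by time $j$ depend only on $z_1,\dots,z_j$.

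All slopes lie in $[-1,1]$ by Lemma 6c. Lemma 6b and a geometric series show that an arc $e$ and all its descendants lie within distance $6|e|$ of the tail of $e$. In particular, all arcs lie in $S\times\mathbb R$. Every arc has length at least
$$\lambda_0=\tfrac1{10}k^{-16nk^2}.$$
By Lemma 6d, for every arc there is a leaf with the same tail and the same birth time. Define the 1-Lipschitz function
$$g(z)=\min\{\nu_z(y,h):(y,h)\text{ lies on a leaf}\}. \tag{8}$$
We need three facts.

(i) *For $z=z_j$, the minimum in (8) is attained only on leaves born by time $j$.* Take a leaf born after time $j$. Let $e'$ be the first arc born after time $j$ on the path from a root to this leaf. Its parent is born at a time $j_0\le j$, and $e'$ lies in a layer $u>j-j_0$. Apply Lemma 6e with $i=j-j_0$. Since the tail of $e''$ lies on a leaf,
$$g(z_j)\le\nu_{z_j}(\operatorname{tail}e')-10|e'| .$$
On the given leaf, however, $\nu_{z_j}\ge\nu_{z_j}(\operatorname{tail}e')-6|e'|$.

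(ii) *The head of an arc born at time $j$ is the tail of a leaf born by time $j+1$.* It is enough to find any arc with this tail born by time $j+1$. For a root, take the other root. For a child, Lemma 6d either supplies such an arc or shows that the child has the same head and birth time as its parent. Induction on the generation proves (ii).

(iii) *A leaf born by time $Uk^2/2$ has slope at least $\delta'$.* Consider a leaf with slope $s<\delta'$. On the path from a root to this leaf, let $\ell_U$ be the number of arcs that lie in layer $U$ of their parent. If $s\le-\delta'$, Lemma 6c gives $\ell_U\ge\delta'k^2\ge k^2/2$. Otherwise the generation is $8k^2$, and
$$1>s\ge\frac{8k^2-\ell_U}{4k^2}-\frac{\ell_U}{k^2},$$
so again $\ell_U\ge k^2/2$. The birth time is at least $1+\ell_UU>Uk^2/2$.

Now run the algorithm. Answer its $j$th query $z_j$ by the minimum of $\nu_{z_j}$ over the leaves born by time $j$. This uses only $z_1,\dots,z_j$. Let $x$ be the output, put $z_j=x$ for all $j>Q$, and form $g$ by (8). By (i), every answer was the value of $g$. So $x$ is the output for the input $g$.

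Suppose that $Q+2\le Uk^2/2$. By (i), $g(x)=h+|x-y|$ for a point $(y,h)$ of a leaf born by time $Q+1$. By (ii), this leaf is followed by a leaf born by time $Q+2$; let $(y',h')$ be its head. Both leaves have slope at least $\delta'$ by (iii). Let $\lambda\ge\lambda_0$ be the length of the path from $y$ to $y'$ along them. Then $|x-y'|\le|x-y|+\lambda$, and
$$g(y')\le h'\le g(x)-|x-y|-\delta'\lambda\le g(x)-\delta|x-y'|-(\delta'-\delta)\lambda_0. \tag{9}$$

Take for $k$ the largest integer with $16nk^2\log k\le m/2$. Then $k=\Theta(\sqrt{m/\log m})$ and $\lambda_0\ge\sqrt\eta/10$. For small $\eta$, (9) contradicts the assumption that $x$ is a $(\delta,\eta)$-Ekeland point. Therefore
$$Q>\frac{Uk^2}2-2=\Omega\!\left(\frac{k^{n+1}}{(\log k)^{n-1}}\right),$$
which is the asserted bound.

For $n=1$ a standard nested-interval argument suffices (compare [15]). With $\delta'=(1+\delta)/2$, choose $\sigma\in(0,1/2)$ so small that
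$$\delta_1:=\delta'(1-\sigma)>\delta,\qquad \delta_1/(1-2\sigma)\le1 .$$
We maintain an interval $I=[c-r,c+r]$ with no earlier query in its interior, and a function $g$ equal to $\delta'|\cdot-c|$ on $I$. Initially $I=S$.

At a query $z\ge c$, put $I'=[c-2\sigma r,c]$. Redefine $g$ as $\delta'|\cdot-(c-\sigma r)|$ on $I'$, and interpolate linearly on the two remaining parts of $I$. Then answer the query and replace $I$ by $I'$. A query $z<c$ is treated symmetrically. Earlier answers are preserved, and $g$ increases away from the current centre at rates in $[\delta_1,1]$.

Treat the output $x$ as one more query. The final centre $c$ then satisfies
$$g(x)-g(c)-\delta|x-c|\ge(\delta_1-\delta)\sigma^{Q+1}.$$
This must be less than $\eta$, so $Q=\Omega(m)$. □

## 5 Complexity and scalarization

We return to problem (1). In this section the implied constants may depend on the norm, $p$, $\ell$, $\beta$, $q$ and $L$.

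**Theorem 3** *Let $C$ be a nonempty BP coradiant set for any norm on $\mathbb R^p$, and put $m=\log(1/\varepsilon)$. As $\varepsilon\to0$, the deterministic complexity of problem (1) satisfies the following bounds.*

(a) *For every $L>0$, $N(\varepsilon)=O(m^{p/2})$ if $p\ge3$, and $N(\varepsilon)=O(m\log^2m)$ if $p=2$.*

(b) *For every $L>\mu_+$, $N(\varepsilon)=\Omega\big(m^{p/2}/(\log m)^{(3p-4)/2}\big)$ if $p\ge3$, and $N(\varepsilon)=\Omega(m)$ if $p=2$.*

*In particular, $N(\varepsilon)=(\log(1/\varepsilon))^{p/2+o(1)}$ for all $p\ge2$ and $L>\mu_+$.*

*Proof* For (a), apply Theorem 1 to $g/L$ with $\delta=\min\{1/2,\mu_-/L\}$ and $\eta=\varepsilon\beta/(2L)$. By Lemma 1, the resulting point gives an ε-efficient element.

For (b), Lemma 1 shows that an algorithm for (1) finds a $(\mu_+/L,\varepsilon\beta/(\kappa L))$-Ekeland point of the arbitrary 1-Lipschitz function $g/L$. Since $\mu_+/L<1$, Theorem 2 applies with $n=p-1$. □

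**Remark 2** In [19, Definition 8], an element is ε-properly efficient if it is ε-efficient w.r.t. some coradiant set whose interior contains $C$. Such an element is ε-efficient w.r.t. $C$. Conversely, the set $C(\ell,\beta/2)$ shows that every $(\varepsilon/2)$-efficient element is ε-properly efficient. So Theorem 3 also holds for ε-proper efficiency.

Next consider the scalarization of [19]. Let $\alpha\in[0,1]$ and $T(y)=\langle\ell,y\rangle+\alpha\|y\|$. Then $y_1-y_2\in C(\varepsilon)$ implies $T(y_1)-T(y_2)\ge\varepsilon\beta$. Hence $f(\bar x)$ is ε-efficient whenever
$$T(f(\bar x))<\min_{x\in S}T(f(x))+\varepsilon\beta. \tag{10}$$
The classical lower-bound argument for Lipschitz minimization [17] shows that (10) is far more expensive than ε-efficiency itself.

**Proposition 1** *Let $L>\mu_+$ and $\alpha\in[0,1]$. An algorithm that achieves (10) for every $L$-Lipschitz $g$ needs $\Omega(\varepsilon^{-(p-1)})$ evaluations.*

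*Proof* The functional $T$ does not decrease along directions in $K$, and it increases at rate at least $\kappa$ along $q$. Therefore the equation $T(x+g_0(x)q)=0$ defines a function $g_0$. It is $\mu_+$-Lipschitz, because $h+\mu_+|h|q\in K$ for all $h$.

Put $r=\varepsilon\beta/(\kappa(L-\mu_+))$. The set $S$ contains $\Omega(\varepsilon^{-n})$ disjoint balls of radius $r$. Run the algorithm on $g_0$. If $Q+1$ is less than the number of balls, then one ball, with centre $w$ say, contains neither a query nor the output. The algorithm gives the same output for the $L$-Lipschitz function
$$g=g_0-(L-\mu_+)(r-|\cdot-w|)_+ .$$
For this function $T(f(w))\le-\varepsilon\beta$, while $T\circ f$ vanishes at the output. This contradicts (10). □

Finally, the upper bound extends to arbitrary compact outcome sets when they are accessed through Pascoletti–Serafini subproblems [18]. Let $P\subseteq K$ be a closed convex cone with $q\in\operatorname{int}P$. For $x\in\ell^\perp$, the subproblem returns the value
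$$g_A(x)=\min\{\tau:x+\tau q\in A+P\} \tag{11}$$
and a point $\bar y\in A$ with $x+g_A(x)q-\bar y\in P$. If $P=\mathbb R^p_+$, this is the problem of minimizing $\max_i(y_i-x_i)/q_i$ over $A$.

**Corollary 1** *Let $A$ be a nonempty compact subset of the unit ball of $\mathbb R^p$, and put $m=\log(1/\varepsilon)$. An ε-efficient element of $A$ w.r.t. $C$ can be found by solving $O(m^{p/2}+m\log^2m)$ subproblems (11) exactly. The constant may depend on $P$, but not on $A$.*

*Proof* Write $P$ as the epigraph of a finite sublinear function $\mu_P\ge\mu\ge0$. Then
$$g_A(x)=\min\{\tau+\mu_P(x-h):h+\tau q\in A\}.$$
So the Lipschitz constant of $g_A$ and the number $g_A(0)-\inf g_A$ are bounded independently of $A$. After rescaling, Theorem 1 yields a $(\mu_-,\varepsilon\beta/2)$-Ekeland point $x$ of $g_A$. Let $\bar y$ be the point returned by the subproblem at $x$.

Suppose that $\bar y-y\in C(\varepsilon)$ for some $y=h+\tau q\in A$. Since $g_A(h)\le\tau$,
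$$(x-h)+(g_A(x)-g_A(h))q\in P+C(\varepsilon)+\mathbb R_+q\subseteq C(\varepsilon).$$
By (2), this contradicts the choice of $x$. □

## 6 Conclusion

For a fixed number of objectives and an outcome set given as a Lipschitz graph, an ε-efficient element w.r.t. a BP coradiant set can be found with polylogarithmically many evaluations. When the Lipschitz constant exceeds the largest slope of the cone, the deterministic complexity is $(\log(1/\varepsilon))^{p/2}$ up to powers of $\log\log(1/\varepsilon)$, whereas the scalar condition (10) has a cost at least of order $\varepsilon^{-(p-1)}$.

The exact power of $\log\log(1/\varepsilon)$ is not determined here. The lower bound uses a resisting oracle, so it also remains open whether randomized algorithms can achieve an exponent below $p/2$.
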